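# Relaxed Smoothness Is the Exact Limit of Cost-Free Parameter-Agnostic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hübler, Yang, Li and He compare parameter-agnostic algorithms by their worst-case complexity as the target accuracy tends to zero and all problem parameters tend to infinity. We ask whether this order has a best algorithm when only gradients are observed. Under $(L_0,L_1)$-smoothness it does. We give a randomized method that takes no problem parameter as input and attains the optimal tuned complexity $\mathcal O(\Delta(L_0+L_1\varepsilon)(\varepsilon^2+\sigma^2)\varepsilon^{-4})$, with no exponential or logarithmic overhead. This result sits exactly at a threshold. For Hessian bounds $L_0+L_1\|\nabla F\|\,\psi(\|\nabla F\|)$ between linear and quadratic growth, the tuned complexity with exact gradients does not depend on $\psi$. We show that the price of not knowing the parameters is, up to absolute constants, a harmonic mean of $\psi$. The same method attains this price for every $\psi$, and a best algorithm exists if and only if $\psi$ is bounded. Deterministic algorithms pay a full logarithm for every $\psi$, and none of them is best.

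## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x)$$
for a non-convex function $F$ that is accessible only through unbiased gradient estimates of variance at most $\sigma^2$. The aim is a point whose gradient has norm at most $\varepsilon$.

Suppose that $F$ has initialization gap at most $\Delta$ and satisfies the relaxed smoothness condition $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$ of Zhang et al. (2020a). If all parameters are known, the optimal number of queries is of order $NB$ (Liang and Luo, 2026), where
$$N:=\frac{\Delta(L_0+L_1\varepsilon)}{\varepsilon^2},\qquad B:=1+\frac{\sigma^2}{\varepsilon^2}.$$

Hübler et al. (2023) initiated the study of *parameter-agnostic* algorithms for this class. They showed that normalized SGD with momentum converges without tuning, but with a factor exponential in $L_1$. To prove that this factor is necessary for a family of momentum methods, they introduced a preorder on complexities. In it, one algorithm must handle all large parameter values at once.

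The preorder is not total. Their Appendix D illustrates this with two hypothetical algorithms, each better in one parameter, and therefore distinguishes two notions of lower bound. This leaves a basic question about the order itself:

> *Is there a best parameter-agnostic gradient method, or must every method choose which parameters to favor?*

The answer depends on how fast the curvature may grow with the gradient, and $(L_0,L_1)$-smoothness is the boundary case.

### 1.1 Our Contributions

**a)** We introduce Audited Warm-Up (`AWU`), a randomized method that is given none of $\Delta,L_0,L_1,\sigma,\varepsilon$. Under $(L_0,L_1)$-smoothness and bounded variance its complexity is $\mathcal O(NB)$, so it is a best algorithm (Theorem 1).

**b)** We determine the price of agnosticism for exact gradients when $L_1\|\nabla F\|$ is replaced by $L_1\|\nabla F\|\psi(\|\nabla F\|)$. The tuned complexity remains $\Theta(N)$, and the price is the factor
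$$\Pi=\log N\Big/\int_1^N\frac{dv}{v\,\psi(\varepsilon v)}.$$
`AWU` attains it without knowing $\psi$ (Theorem 2), and the lower bound covers all randomized gradient methods (Theorems 3 and 4). The table gives its order for fixed $\varepsilon$ and $N\to\infty$.

| Growth of the Hessian bound in $s=\lVert\nabla F\rVert$ | Randomized price | Deterministic price |
|---|---|---|
| $s$ | $1$ | $\log N$ |
| $s\log^a s$, $\ 0<a<1$ | $\log^aN$ | $\log N$ |
| $s\log s$ | $\log N/\log\log N$ | $\log N$ |
| $s^{1+a}$, $\ 0<a\le1$ | $\log N$ | $\log N$ |

**c)** A best randomized algorithm exists if and only if $\psi$ is bounded, and a best deterministic algorithm never exists (Corollary 5). In the negative cases the two notions of lower bound of Hübler et al. differ, and the weak notion cannot detect any price.

### 1.2 Related Work

**Parameter-Agnostic Algorithms.** For $L$-smooth objectives, grid search matches tuned SGD up to logarithmic factors (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026). The closest result to Theorem 1 is due to Jiang (2026), also under $L$-smoothness. That work attains the tuned complexity when $\Delta$ is known, and otherwise loses a factor $S(1+\log S)^2$ with $S=1+|\log_2\Delta|$. This factor is unbounded in the order studied here. Theorem 1 removes it, including in the case $L_1=0$.

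**$(L_0,L_1)$-Smoothness.** Liu and Zhou (2025) observe that normalized momentum with a fixed horizon $T\gtrsim L_1^4$ needs no parameters. This avoids the exponential, but the resulting bound $L_1^4+(\Delta+L_0+\sigma)^4\varepsilon^{-4}$ is polynomially suboptimal. Okazaki et al. (2026) match the tuned complexity up to an additive logarithm using exact gradients and exact function values. Superlinear Hessian bounds with tuned stepsizes were studied by Li et al. (2023) and Tyurin (2025).

**Lower Bound Theory.** Tuned lower bounds are due to Carmon et al. (2020), Arjevani et al. (2023) and Liang and Luo (2026). Carmon and Hinder (2024) study the price of adaptivity in stochastic convex optimization.

Our construction answers every query with the same derivative and hides bumps between the queries. We take this device from Chewi et al. (2023). Jiang (2026) uses it to show that $R$ candidate values of $\Delta$ force $\Omega(R)$ queries when $N$ is a constant. Our bound grows with $N$, and its exact growth locates the threshold. The steep hills that we hide generalize the exponential hill of Hübler et al. (2023).

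## 2 Preliminaries

**Notation.** Norms are Euclidean and $\log$ is the natural logarithm. The starting point is $0$. The letters $c,C,C_1,C_2$ denote positive absolute constants, which in particular do not depend on $\psi$.

**Problem Setup.** An algorithm queries points $x_1,x_2,\dots$, each a measurable function of the earlier answers and of a random seed. It is *deterministic* if it has no seed. It may query anywhere, but it does not observe function values.

**Assumption 1 (Lower Boundedness).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Bounded Variance).** A query at $x$ returns $\nabla f(x,\xi)$ for a fresh sample $\xi$, where $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

A *profile* is a continuous nondecreasing function $\psi\colon[0,\infty)\to[1,\infty)$ such that $\psi=1$ on $[0,1]$ and $\psi(s)/s$ is nonincreasing.

**Assumption 3 ($\psi$-Smoothness).** The gradient $\nabla F$ is locally Lipschitz, and for all $x$,
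$$\limsup_{y\to x}\frac{\|\nabla F(y)-\nabla F(x)\|}{\|y-x\|}\le L_0+L_1\|\nabla F(x)\|\,\psi(\|\nabla F(x)\|).$$

For $\psi\equiv1$ this is equivalent to $(L_0,L_1)$-smoothness as defined by Hübler et al. One direction follows by letting $y\to x$, and the other by Grönwall's inequality.

Let $\theta=(\Delta,L_0,L_1,\sigma)$, or $\theta=(\Delta,L_0,L_1)$ when gradients are exact. The *complexity* of an algorithm $A$ is
$$h_A(\varepsilon,\theta):=\sup\ \inf\Big\{t:\ \mathbb P\big(\min_{s\le t}\|\nabla F(x_s)\|\le\varepsilon\big)\ge\tfrac12\Big\}.$$
The supremum ranges over all dimensions, functions and oracles satisfying Assumptions 1–3.

**Definition (Hübler et al., 2023, Section 4.1 and Appendix D).** Write $h\preceq h'$ if for some $\kappa>0$ there are $\varepsilon_0,\theta_0>0$ such that $h\le\kappa h'$ whenever $\varepsilon\le\varepsilon_0$ and all components of $\theta$ are at least $\theta_0$. Write $h\prec h'$ if this holds for every $\kappa>0$. Given a class of algorithms, a function $g$ is

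- a *parameter-agnostic lower bound* if no $A$ in the class satisfies $h_A\prec g$;
- a *weak lower bound* if every $A$ in the class satisfies $g\preceq h_A$.

We call $A$ *best* in its class if $h_A\preceq h_{A'}$ for every $A'$ in the class.

A pair $(\varepsilon,\theta)$ is *regular* if
$$\varepsilon\le\tfrac12\qquad\text{and}\qquad N\ge\max\{4,\Delta,1/\Delta,1/\varepsilon\}.$$
Every pair with $\varepsilon\le1/2$ and $\Delta,L_0\ge1$ is regular, so only regular pairs matter for the order. Any fixed $\theta$ with $\Delta,L_0>0$ is also regular for all small $\varepsilon$.

Finally, define
$$W(K)=W_\varepsilon(K):=\int_1^K\frac{dv}{v\,\psi(\varepsilon v)},\qquad \Pi:=\frac{\log N}{W(N)},\qquad\eta_*:=\frac{\Delta}{65N}.$$
Thus $\Pi$ is the harmonic mean of $\psi$ over $[\varepsilon,N\varepsilon]$ on a logarithmic scale.

We rely on one external result.

**Fact (Liang and Luo, 2026, Lemma 4.4 and Theorem 4.5).** Let $\psi\equiv1$, $L_0>0$, $L_1,\sigma\ge0$ and $N\ge C$. Then every randomized algorithm satisfies $h_A(\varepsilon,\theta)\ge cNB$.

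Since $\psi\ge1$, the same lower bound holds for every profile.

## 3 Parameter-Agnostic Upper Bounds

`AWU` takes steps of Polyak type, each designed to decrease $F$ by an amount $\eta$. It starts with a very small $\eta$ and raises it slowly. After each block of steps it audits the decrease, using gradients at random points of the path, and it discards a block that fails.

Estimating a function difference by a gradient at a random point of a segment is a known device (Zhang et al., 2020b; Cutkosky et al., 2023; Chewi et al., 2023). Selecting the output with fresh samples goes back to Ghadimi and Lan (2013), and Jiang (2026) also compares groups of candidates in reverse order.

Each occurrence of $G_b(y)$ below denotes the mean of $b$ fresh queries at $y$.

> **Algorithm 1: One round.** The state is $(x,\eta,\tau,b)$, and the constants $k,\rho$ are given.
>
> 1. Set $y_1=x$. For $i=1,\dots,k$ set
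> $$g_i=G_b(y_i),\qquad a_i=\max\{\|g_i\|,\tau\},\qquad y_{i+1}=y_i-\eta\,g_i/a_i^2 .$$
> 2. Draw independent uniform points $z_i\in[y_i,y_{i+1}]$ and compute
> $$V=\frac1{k\tau}\sum_{i=1}^k\|G_b(y_i)-g_i\|,\qquad Q=\frac1k\sum_{i=1}^k\frac{\langle G_b(z_i),g_i\rangle}{a_i^2},\qquad I=\{i:\|g_i\|<\tau\}.$$
> 3. Apply the first case that holds.
>    - *Noisy* ($V>1/16$): set $b\leftarrow2b$.
>    - *Flat* ($|I|\ge k/2$): store $y_i$ for a uniform $i\in I$, and set $\tau\leftarrow\tau/2$.
>    - *Rejected* ($Q<1/4$): set $\eta\leftarrow\eta/2$.
>    - *Accepted* (otherwise): set $x\leftarrow y_{k+1}$ and $\eta\leftarrow\rho\eta$.

> **Algorithm 2: Search$(T)$.** For stages $j=1,\dots,\log_2T$:
>
> 1. Set $m_j=2^j$, $\ k_j=m_j^9$, $\ n_j=m_j^{10}$ and $\rho_j=n_j^{8/m_j}$.
> 2. Run $m_j$ rounds with constants $k_j,\rho_j$, starting from $(x,\eta,\tau,b)=\big(0,\ n_j^{-2},\ 1,\ \lceil T/(n_jm_j)\rceil\big)$.
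>
> Interrupt the search if it would exceed $4T$ queries in total.

> **Algorithm 3: `AWU`.** For epochs $T=2,4,8,\dots$:
>
> 1. Run Search$(T)$ twice, independently. Let $S_j$ consist of $0$ and the points stored in stage $j$ of either run.
> 2. Set $u_{\log_2T+1}=0$. For $j=\log_2T,\dots,1$, let $u_j$ minimize $\|G_{\lceil T/m_j^2\rceil}(y)\|$ over $y\in S_j\cup\{u_{j+1}\}$.
> 3. Query $u_1$ until the epoch has used exactly $18T$ queries, and report $u_1$.

Level $j$ of Step 2 compares at most $3m_j$ points. That step therefore costs at most $\sum_j3m_j(T/m_j^2+1)\le9T$ queries, so Step 3 makes at least one query. Let $\hat x_t$ be the last point reported after $t$ queries.

### 3.1 Stochastic Setting

**Theorem 1 (A Best Algorithm).** *Let Assumptions 1–3 hold with $\psi\equiv1$, and let $(\varepsilon,\theta)$ be regular. Then `AWU` satisfies*
$$\mathbb E\|\nabla F(\hat x_t)\|\le\varepsilon\qquad\text{for all}\quad t\ge C\,\frac{\Delta(L_0+L_1\varepsilon)}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$
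*In particular $h_{\mathtt{AWU}}\preceq h_A$ for every randomized algorithm $A$.*

The exponential lower bound of Hübler et al. does not apply, because `AWU` adapts its step lengths and can return to earlier points.

**Proof Sketch.** The difficulty is that an audit can be fooled. A long step may cross a narrow, very high hill that no sample detects, and the algorithm does not know which steps are long.

Consider a stage with $n\approx N$ steps. To cross a polynomial range of values, $\eta$ must grow at a rate of order $(\log n)/n$ per step. As long as the audits are correct, the accepted decreases add up to at most $\Delta$. Hence $\eta\lesssim\Delta(\log n)/n$, and the warm-up overshoots the safe value $\eta_*$ by at most a logarithmic factor.

Under relaxed smoothness, a step that is too long by a factor $c\log n$ changes the gradient by at most a small power of $n$. An audit of $n^{9/10}$ steps can average this out, so the next audit is correct as well. The full proof is in Appendix C.1.

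### 3.2 Exact Gradients

For a general profile, the audit tolerates an overshoot of order $W(n)$ in place of $\log n$. The warm-up must then be slower by the ratio of the two.

**Theorem 2.** *Let $\psi$ be any profile and $\sigma=0$. For every regular pair, $h_{\mathtt{AWU}}(\varepsilon,\theta)\le CN\Pi$.*

The proof is also in Appendix C.1.

## 4 Parameter-Agnostic Lower Bounds

Throughout this section $\sigma=0$ and $\psi$ is an arbitrary profile.

### 4.1 A Budget Inequality

We first show that problems on different scales compete for the same queries. For $j\in\mathbb Z$ and $N\ge2^{10}$, let
$$\theta(j,N):=(\Delta,L_0,L_1)=\Big(2^j,\ \frac{N\varepsilon^2}{2^{j+1}},\ \frac{N\varepsilon}{2^{j+1}}\Big).$$
This parameter satisfies $\Delta(L_0+L_1\varepsilon)/\varepsilon^2=N$.

**Theorem 3.** *Fix $\varepsilon\le1/2$, an integer $T$, a set $\mathcal J\subseteq\mathbb Z$ and numbers $N_j\ge2^{10}$. Suppose that $h_A(\varepsilon,\theta(j,N_j))\le T$ for all $j\in\mathcal J$. Then*
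$$\sum_{j\in\mathcal J}\frac{N_j}{W(N_j)}\le1280\,T.$$
*If $A$ is deterministic, then $\sum_{j\in\mathcal J}N_j\le8192\,T$.*

The algorithm may know $\varepsilon$, $\psi$ and the whole list of parameters. The hard functions are one-dimensional, and in the deterministic case they are even $L_0$-smooth.

**Proof Sketch.** Answer every query with the derivative $-2\varepsilon$. A function with gap $2^j$ that is consistent with these answers must climb a hill within distance of order $2^j/\varepsilon$. The hill needs only a fraction of order $W(N_j)/N_j$ of that distance. To find it, the algorithm must spend of order $N_j/W(N_j)$ queries on this length scale, and different scales need essentially different queries. The full proof is in Appendix C.2.

For $\psi\equiv1$, Theorem 3 says that a budget of $\mathcal O(N)$ can serve only $\mathcal O(\log N)$ dyadic values of $\Delta$. The polynomial range $1/N\le\Delta\le N$ in Theorem 1 therefore cannot be widened to a superpolynomial one.

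### 4.2 Consequences for the Order

**Theorem 4 (Exact Price).**

1. *$N\Pi$ is a parameter-agnostic lower bound for the class of all randomized algorithms, and $h_{\mathtt{AWU}}\preceq N\Pi$.*
2. *$N\log N$ is a parameter-agnostic lower bound for the class of all deterministic algorithms, and some deterministic $A$ satisfies $h_A\preceq N\log N$.*

*Proof.* Fix $\varepsilon\le1/2$ and an integer $R\ge4$. Apply Theorem 3 with $\mathcal J=\{R,\dots,2R-1\}$ and $N_j=N=2^{3R}$. For every $A$, some $j\in\mathcal J$ satisfies
$$h_A(\varepsilon,\theta(j,N))\ge\begin{cases}N\Pi/3000&\text{if $A$ is randomized},\\ N\log N/20000&\text{if $A$ is deterministic}.\end{cases}\tag{1}$$
All components of $\theta(j,N)$ are at least $2^R\varepsilon^2$, which tends to infinity with $R$. As $\varepsilon$ was arbitrary, both lower bounds follow.

The randomized upper bound is Theorem 2. For the deterministic one, go through $n=2,4,8,\dots$. For each power of two $\eta\in[n^{-2},1]$, run $n$ steps of the iteration in Lemma 7, starting from $0$. For a regular pair and $n\ge140N$, one of these values lies in $[\eta_*/2,\eta_*]$, and that run succeeds. The total cost is $\mathcal O(N\log N)$. ∎

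**Corollary 5 (Threshold).**

1. *For both classes of algorithms, $g$ is a weak lower bound if and only if $g\preceq N$.*
2. *A best randomized algorithm exists if and only if $\psi$ is bounded.*
3. *There is no best deterministic algorithm.*

*Proof.* If $g\preceq N$, then $g$ is a weak lower bound by the Fact.

If $g\not\preceq N$, there are regular pairs $(\varepsilon_i,\theta_i)$ with $\varepsilon_i\to0$, $\theta_i\to\infty$ componentwise, and $g(\varepsilon_i,\theta_i)/N_i\to\infty$. Since $N_i\to\infty$, we may pass to a subsequence with $N_{i+1}\ge2N_i$. Let $A$ run, for $i=1,2,\dots$, the first $\lceil140N_i\rceil$ steps of the iteration in Lemma 7 tuned to $(\varepsilon_i,\theta_i)$. This is a single deterministic algorithm with $h_A(\varepsilon_i,\theta_i)\le CN_i$ for all $i$. Hence $g\not\preceq h_A$, which proves the first claim.

It follows that $A$ is best if and only if $h_A\preceq N$. If $\psi$ is bounded, then $\Pi\le\sup\psi$ and `AWU` is best. If $\psi$ is unbounded, then for each fixed $\varepsilon$,
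$$\frac1\Pi=\frac1{\log N}\int_0^{\log N}\frac{ds}{\psi(\varepsilon e^s)}\longrightarrow0\qquad(N\to\infty),$$
so (1) excludes $h_A\preceq N$. For deterministic algorithms, (1) excludes it for every $\psi$. ∎

## 5 Conclusion

Under $(L_0,L_1)$-smoothness, one randomized gradient method is optimal for all large parameter values simultaneously. This holds because two logarithms match: the overshoot of a warm-up across a polynomial range, and the width of the narrowest hill that can hide a loss of progress. Any unbounded profile breaks this balance, as does forbidding randomization.

The constants in `AWU` are very large, and we make no claim of practical efficiency. Our parameter-agnostic lower bounds concern gradient oracles and do not cover methods that evaluate $F$. The exact price for unbounded profiles with noisy gradients remains open.

## Appendix A: Basic Properties of $\psi$-Smoothness

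Throughout the appendix, $\varepsilon\le1/2$ and Assumptions 1–3 hold. For $v\ge1$ we have $1\le\psi(\varepsilon v)\le v$. Moreover, $W(e^s)$ is concave in $s\ge0$ and vanishes at $s=0$. Hence, for $K\ge1$, $\alpha\in[0,1]$ and $i\ge0$,
$$1-\frac1K\le W(K)\le\log K,\qquad W(K^\alpha)\ge\alpha W(K),\qquad W(2^iK)\le W(K)+i.\tag{2}$$
In particular, $1\le\Pi\le2\log N\le N$ for $N\ge4$. Also $\eta_*\le W(65/64)\Delta/N$.

**Lemma 6 (Gradient Variation).** *Let $a\ge\varepsilon$ and $r\ge0$ satisfy $\|\nabla F(x)\|\le a+r$. Suppose that $\psi\equiv1$ or $r=0$. If $\eta\le W(K)\Delta/N$, then*
$$\|\nabla F(z)-\nabla F(x)\|\le(K-1)(a+r)\qquad\text{whenever }\|z-x\|\le\eta/a.$$

*Proof.* Put $\lambda:=L_0/\varepsilon+L_1=\varepsilon N/\Delta$. For a unit vector $\omega$, let
$$v(s):=1+\frac{\|\nabla F(x+s\omega)-\nabla F(x)\|}{a+r}.$$
This function is locally Lipschitz, and $\|\nabla F(x+s\omega)\|\le(a+r)v(s)$. By Assumption 3, almost everywhere,
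$$v'\le\lambda v\,\psi((a+r)v)\le\frac{\lambda a}{\varepsilon}\,v\,\psi(\varepsilon v).\tag{3}$$
The second inequality is clear for $\psi\equiv1$. For $r=0$ it holds because $\psi(s)/s$ is nonincreasing.

Integrating gives $W(v(s))\le\lambda as/\varepsilon$. For $s\le\eta/a$ the right side is at most $\eta N/\Delta\le W(K)$, so $v(s)\le K$. ∎

**Lemma 7 (Tuned Iteration).** *Let $\eta\in[\eta_*/2,\eta_*]$. Start at $0$ and iterate $x\leftarrow x-\eta\nabla F(x)/\|\nabla F(x)\|^2$, staying in place at stationary points. Then one of the first $\lceil140N\rceil$ iterates is $\varepsilon$-stationary.*

*Proof.* Suppose that $a:=\|\nabla F(x)\|>\varepsilon$. Lemma 6 with $r=0$ and $K=65/64$ shows that the gradient changes by at most $a/64$ along the step. Thus $F$ decreases by at least $63\eta/64>\Delta/(140N)$. This cannot happen $\lceil140N\rceil$ times in a row. ∎

**Lemma 8 (Initial Gradient).** *If $\psi\equiv1$ and $N\ge1$, then $\|\nabla F(0)\|\le6N\varepsilon$.*

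*Proof.* We may assume $a:=\|\nabla F(0)\|\ge\varepsilon$. The first inequality in (3), with $r=0$, gives $v(s)\le e^{\lambda s}\le3/2$ for $s\le1/(3\lambda)$. Moving this far along $-\nabla F(0)$ decreases $F$ by at least $a/(6\lambda)$. Hence $a\le6\lambda\Delta=6N\varepsilon$. ∎

## Appendix B: Technical Lemmas

In this section we assume that $\psi\equiv1$ or $\sigma=0$. For a round of Algorithm 1, write
$$e_i:=g_i-\nabla F(y_i),\qquad\bar e:=\frac1{k\tau}\sum_{i=1}^k\|e_i\|,\qquad D:=\frac{F(y_1)-F(y_{k+1})}{k\eta},\qquad\nu:=\frac{\sigma^2}{kb\varepsilon^2}.$$

**Lemma 9 (One Round).** *Condition on the history before a round, and suppose that $\tau\ge\varepsilon$.*

- *(a) $\mathbb P(\bar e>V+1/32)\le2^{10}\nu$.*
- *(b) If $b\ge2^{12}B$, then $\mathbb P(V>1/16)\le2^{11}\nu$.*
- *(c) If $\eta\le W(K)\Delta/N$, then $\mathbb P(|Q-D|>1/8)\le2^8K^2(\nu+1/k)$.*
- *(d) If $\eta\le\eta_*$, $\bar e\le3/32$ and $|I|<k/2$, then $D\ge3/8$.*

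*Proof.* Let $e_i'$ be the error of the second batch at $y_i$, so that $k\tau V=\sum_i\|e_i'-e_i\|$.

(a) Condition on Step 1 of the round. The variables $\|e_i'-e_i\|$ are then independent. Each has mean at least $\|e_i\|$ by Jensen's inequality. Each has variance at most $\sigma^2/b$, because it differs from $\|e_i\|$ by at most $\|e_i'\|$. So $V$ has conditional mean at least $\bar e$ and conditional variance at most $\nu$. Apply Chebyshev's inequality.

(b) We have $k\tau V\le\sum_i\|e_i\|+\sum_i\|e_i'\|$. Given the past, each of these $2k$ terms has second moment at most $\sigma^2/b\le(\varepsilon/64)^2$. Their conditional means therefore add up to at most $k\tau/32$. The remaining martingale has variance at most $2k\sigma^2/b\le2\nu(k\tau)^2$. Apply Chebyshev's inequality again.

(c) Condition on Step 1. The summands of $Q$ are independent. By the fundamental theorem of calculus, the $i$-th has mean $(F(y_i)-F(y_{i+1}))/\eta$, so $Q$ has mean $D$.

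Since $\|y_{i+1}-y_i\|\le\eta/a_i$, Lemma 6 applies with $a=a_i$ and $r=\|e_i\|$. It gives $\|\nabla F(z_i)\|\le K(a_i+\|e_i\|)$. The $i$-th summand thus has conditional second moment at most
$$\frac{K^2(a_i+\|e_i\|)^2+\sigma^2/b}{a_i^2}\le2K^2+\frac{2K^2\|e_i\|^2+\sigma^2/b}{\varepsilon^2}.$$
Averaging over Step 1 yields $\mathbb E(Q-D)^2\le2K^2/k+3K^2\nu$. Markov's inequality gives the claim.

(d) By Lemma 6 with $K=65/64$, every $z\in[y_i,y_{i+1}]$ satisfies $\|\nabla F(z)-g_i\|\le a_i/64+\frac{65}{64}\|e_i\|$. Therefore
$$\frac{\langle\nabla F(z),g_i\rangle}{a_i^2}\ge\frac{\|g_i\|^2}{a_i^2}-\frac1{64}-\frac{65}{64}\cdot\frac{\|e_i\|}{\tau}.$$
The first term on the right equals $1$ for $i\notin I$. Averaging over $z$ and $i$ gives $D\ge\frac12-\frac1{64}-\frac{65}{64}\cdot\frac3{32}>\frac38$. ∎

**Lemma 10 (One Search).** *There is a constant $C_2$ such that the following holds for every sufficiently large constant $C_1$. Let $(\varepsilon,\theta)$ be regular, let $J$ be the least index with $n_J\ge C_1N\Pi$, and let $T\ge2^{16}n_JB$ be a power of two.*

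*Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C_2/\sqrt{n_J}$ on which Search$(T)$ stores a point $y$ in one of the stages $1,\dots,J$, and*
$$\mathbb E\big[\|\nabla F(y)\|\,\mathbb 1_{\mathcal E}\big]\le3\varepsilon.$$
*If $\sigma=0$, then $\|\nabla F(y)\|<2\varepsilon$ on $\mathcal E$.*

*Proof.* Write $m,k,n,\rho$ for the constants of stage $J$, and note that $J\le\log_2T$. We analyze the search without the interruption. Step 1 below shows that the interruption comes too late to matter.

Call a round *final* if it is flat and starts with $\tau<2\varepsilon$. Call a round *live* if it belongs to one of the stages $1,\dots,J$ and no earlier round was final. Every live round starts with $\tau\ge\varepsilon$. In stage $j$ we have $k_jb\ge T/m_j^2$, and hence $\nu\le m_j^2/n$.

Let $\mathcal E$ be the event that none of the following occurs:

- the exceptional event of Lemma 9(a) or 9(b) in a live round that satisfies the corresponding hypothesis;
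- the exceptional event of Lemma 9(c), with $K=m$, in a live round of stage $J$ that satisfies its hypothesis.

Liveness and these hypotheses are determined before the round starts. A union bound gives
$$\mathbb P(\mathcal E^c)\le\sum_{j\le J}2^{12}\frac{m_j^3}{n}+2^8m^3\Big(\frac{m^2}n+\frac mn\Big)\le\frac{C_2m^5}{n}=\frac{C_2}{\sqrt n}.$$
From now on we work on $\mathcal E$.

*Step 1: the live rounds fit into the budget.* A live noisy round has $b<2^{12}B$. So every live round of stage $j$ has $b\le T/(n_jm_j)+2^{13}B$. A round costs $3k_jb$ queries, and all live rounds together cost at most
$$\sum_{j\le J}3n_j\Big(\frac T{n_jm_j}+2^{13}B\Big)\le3T+6\cdot2^{13}nB\le4T.$$

In Steps 2–4, suppose for a contradiction that no live round is final. Then all $m$ rounds of stage $J$ are live. We take $C_1$ large enough that $10\log_2n\le m/8$.

*Step 2: every audit in stage $J$ is accurate.* We show by induction that each round starts with $\eta\le W(m)\Delta/N$. On $\mathcal E$ this implies $|Q-D|\le1/8$.

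Suppose the claim holds for the earlier rounds of the stage. An earlier accepted round with value $\eta'$ had $D\ge1/8$, so it decreased $F(x)$ by at least $k\eta'/8$. Other rounds leave $x$ unchanged. The values $\eta'$ therefore add up to at most $8\Delta/k$.

Only accepted rounds raise $\eta$, each by $(\rho-1)\eta'$. Since $8\log n\le m$, we have $\rho-1\le16(\log n)/m$. Regularity gives $\Delta\ge1/n$, so
$$\eta\le n^{-2}+\frac{16\log n}m\cdot\frac{8\Delta}k\le129\,\Delta\,\frac{\log n}n.$$
The function $(\log s)/s$ decreases for $s\ge e$. Using $n\ge C_1N\Pi$, $\Pi\le N$ and $\log N\ge1$, we obtain
$$\frac{\log n}n\le\frac{2+\log C_1}{C_1}\cdot\frac{\log N}{N\Pi}=\frac{2+\log C_1}{C_1}\cdot\frac{W(N)}N.$$
Finally, (2) gives $W(N)\le W(n)\le10W(m)$. For large $C_1$ these inequalities close the induction.

*Step 3: almost all rounds of stage $J$ are accepted.* A round that is neither noisy nor flat has $\bar e\le3/32$ and $|I|<k/2$. If also $\eta\le\eta_*$, then Lemma 9(d) and Step 2 give $Q\ge1/4$. Thus a round can be rejected only when $\eta>\eta_*$.

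Regularity gives $\eta_*/2\ge1/(130N^2)\ge n^{-2}$, so $\eta$ never falls below its initial value. We now count the rounds that are not accepted.

- At most $\log_2\rho^m=8\log_2n$ rounds are rejected.
- At most $\log_2m$ rounds are noisy, since $b$ starts at $2^{16}B/m$ or more and doubles only while it is below $2^{12}B$.
- At most $\log_2(1/\varepsilon)\le\log_2n$ rounds are flat, since $\tau$ stays at least $\varepsilon$.

In total, at most $10\log_2n\le m/8$ rounds are not accepted.

*Step 4: contradiction.* Each half of the stage contains at least $3m/8$ accepted rounds. If $\eta$ stayed at most $\eta_*$ throughout the first half, no rejection would occur there. Then $\eta$ would reach $n^{-2}\rho^{3m/8}=n$, which exceeds $\eta_*$ because $\Delta\le N$.

So $\eta$ exceeds $\eta_*$ by the end of the first half. By Step 3 it stays at least $\eta_*/2$ afterwards. The second half therefore decreases $F$ by at least
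$$\frac{3m}8\cdot\frac k8\cdot\frac{\eta_*}2=\frac{3n\Delta}{8320N}>\Delta$$
for large $C_1$. This contradicts Assumption 1, so some live round is final.

*Step 5: the stored point.* Let $y$ be the point stored in the first final round. That round is not noisy, so $\bar e\le3/32$. Since $|I|\ge k/2$ and $\tau<2\varepsilon$,
$$\frac1{|I|}\sum_{i\in I}\|\nabla F(y_i)\|\le\tau+2\tau\bar e\le3\varepsilon.$$
The indices drawn in flat rounds affect neither $\mathcal E$ nor the rest of the search. Averaging over the index proves the bound in expectation. If $\sigma=0$, every $i\in I$ satisfies $\|\nabla F(y_i)\|<\tau<2\varepsilon$. ∎

## Appendix C: Missing Proofs

### C.1 Proofs for Parameter-Agnostic Upper Bounds

We use Lemma 10 with $C_1\ge6C_2^2$. By minimality of $J$, we have $n_J\le2^{10}C_1N\Pi$. Epoch $T$ of `AWU` ends at a deterministic time, after at most $36T$ queries in total.

**Proof of Theorem 1.** Here $\Pi=1$. Consider any epoch $T\ge2^{16}n_JB$, and let
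$$Z:=\min\{\|\nabla F(y)\|:y\in S_1\cup\dots\cup S_J\}.$$
The two searches are independent, so both events from Lemma 10 fail with probability at most $C_2^2/n_J$. In that case $Z\le\|\nabla F(0)\|$. Lemmas 8 and 10 give
$$\mathbb EZ\le3\varepsilon+3\varepsilon+6N\varepsilon\cdot\frac{C_2^2}{n_J}\le7\varepsilon.$$

Let $\delta_j$ be the largest error norm among the at most $3m_j$ gradient estimates at level $j$ of the selection. Then
$$\|\nabla F(u_j)\|\le\min_{y\in S_j\cup\{u_{j+1}\}}\|\nabla F(y)\|+2\delta_j.$$
Chaining these inequalities gives $\|\nabla F(u_1)\|\le Z+2\sum_{j\le J}\delta_j$. The less accurate levels $j>J$ do not enter.

Bounding the maximum by the root of the sum of squares gives $\mathbb E\delta_j\le\sqrt{3m_j}\,m_j\sigma/\sqrt T$. Moreover $\sigma/\sqrt T\le\varepsilon/(2^8m_J^5)$. Hence $2\sum_{j\le J}\mathbb E\delta_j\le\varepsilon$, and $\mathbb E\|\nabla F(u_1)\|\le8\varepsilon$.

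Replacing $\varepsilon$ by $\varepsilon/8$ preserves regularity and multiplies each of $N$ and $B$ by at most $64$. This proves the bound on $\mathbb E\|\nabla F(\hat x_t)\|$.

Every reported point has been queried. Applying the bound at accuracy $\varepsilon/2$, together with Markov's inequality, gives $h_{\mathtt{AWU}}\preceq NB$. The Fact gives $NB\preceq h_A$ for every $A$. ∎

**Proof of Theorem 2.** Apply Lemma 10 at accuracy $\varepsilon/2$, with corresponding quantities $N'$ and $\Pi'$. With probability at least $1/2$, `AWU` queries a point with gradient norm below $\varepsilon$ within $CN'\Pi'$ queries.

We have $N\le N'\le4N$, $\log N'\le2\log N$ and $W_{\varepsilon/2}(N')\ge W_\varepsilon(N)$. Hence $N'\Pi'\le8N\Pi$. ∎

### C.2 Proofs for Parameter-Agnostic Lower Bounds

**Proof of Theorem 3.** Run $A$ in dimension one for $T$ queries and answer each with $-2\varepsilon$. Call this the *reference run*. For $j\in\mathbb Z$, let $\mu_j$ be the expected number of its queries in
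$$X_j:=\Big[\frac{2^j}{4\varepsilon},\frac{2^{j+1}}{4\varepsilon}\Big),$$
and put $M_j:=\sum_{i\ge0}(1+i)2^{-i}\mu_{j+i}$. The intervals are disjoint and $\sum_{i\ge0}(1+i)2^{-i}=4$, so
$$\sum_{j\in\mathbb Z}M_j\le4T.\tag{4}$$
We now bound $M_j$ from below for each $j\in\mathcal J$.

*The hard functions.* Fix $j\in\mathcal J$, and write $N=N_j$ and $(\Delta,L_0,L_1)=\theta(j,N)$. In the coordinate $s=L_1x$, the interval $X_{j+i}$ becomes $[\ell_i,2\ell_i)$ with $\ell_i:=2^iN/8$.

We define $F$ by $F(0)=0$ and $F'(x)=\varepsilon q(L_1x)$. Here $q\ge-2$ is continuous and piecewise continuously differentiable. It equals $-2$ outside certain open *slots*, finitely many in each interval $[\ell_i,2\ell_i)$ with $i\ge0$. We will arrange that
$$|q'|\le1+|q|\,\psi(\varepsilon|q|)\qquad\text{and}\qquad\int_{\ell_i}^{2\ell_i}(q+2)\ge4\ell_i\quad\text{for all }i\ge0.\tag{5}$$

Since $L_0=\varepsilon L_1$, the first condition gives Assumption 3. For $s\in[\ell_i,2\ell_i)$, the second gives
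$$\int_0^sq\ge-4\ell_i+4\sum_{i'<i}\ell_{i'}=-4\ell_0=-\frac N2.$$
The same bound is immediate for $s<\ell_0$. Thus $F\ge-\varepsilon N/(2L_1)=-\Delta$, which is Assumption 1.

If the reference run queries no slot, it coincides with the run of $A$ on $F$ with the same seed. In that case every queried derivative has absolute value $2\varepsilon$. Since $h_A(\varepsilon,\theta(j,N))\le T$, the reference run must therefore query a slot with probability at least $1/2$.

*Randomized algorithms.* We place one hill in each interval $[\ell_i,2\ell_i)$. Across the hill, $q$ behaves as follows.

1. It rises from $-2$ to $1$ with slope $1$.
2. It follows $q'=q\,\psi(\varepsilon q)$ up to the value $2^iN$, which takes length $W(2^iN)$.
3. It stays constant for length $1$.
4. It returns to $-2$ symmetrically.

The plateau alone contributes at least $2^iN=8\ell_i$ to the integral, so (5) holds. By (2) and $N\ge2^{10}$, the width of the hill satisfies
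$$w_i=7+2W(2^iN)\le10(1+i)W(N)\le\ell_i.$$

The interval contains at least $\ell_i/(2w_i)$ disjoint open subintervals of this width. Use as the slot one that receives the fewest expected queries in the reference run. The expected number of queries in all slots is then at most
$$\sum_{i\ge0}\frac{2w_i}{\ell_i}\mu_{j+i}\le\frac{160\,W(N)}{N}M_j.$$
This quantity must be at least $1/2$, so $M_j\ge N/(320\,W(N))$. Summing over $j\in\mathcal J$ and using (4) proves the first claim.

*Deterministic algorithms.* Now each $\mu_{j+i}$ is an actual count. Suppose that $M_j<N/2048$. Then $\mu_{j+i}\le\ell_i/256$ for all $i\ge0$.

Since $\ell_i\ge128$, the interval $[\ell_i,2\ell_i)$ contains at least $\ell_i/128$ disjoint open subintervals of width $64$. At least $\ell_i/256$ of them contain no query, and we use these as slots. On each slot let $q+2$ be the tent function with slopes $\pm1$, whose integral is $1024$.

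Then (5) holds, with $|q'|\le1$, and the reference run queries no slot. This is a contradiction, so $M_j\ge N/2048$. Summing over $j\in\mathcal J$ and using (4) proves the second claim. ∎
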